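\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{The power of the $m$-th longest runs against runs broken by noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power of tests of randomness based on ordered run lengths is studied for
sequences of $n$ independent letters, with a fixed alphabet and fixed letter
probabilities. Under the alternative, runs of one letter, of total length
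$o(n/\log^2 n)$, are planted away from the ends and broken by independent
errors of a fixed rate. An explicit sequence is found whose sum of squares
gives the detection threshold of all tests based on the ordered run lengths,
and whose maximum gives the threshold of the best single $m$-th longest run.
This holds whether the runs are sorted by letter type or all together. For one
planted run the threshold length grows polynomially with $n$, although a
logarithmic length suffices before the runs are sorted. In this case, and for
tests that use the run lengths of the planted letter, the asymptotically most
powerful test and its limiting power are obtained. When the error rate is below
a critical value, the best $m$ in the limit problem at a small level $\alpha$
is of order $\log(1/\alpha)$. For one planted run the threshold exponent is
also found when the sorted runs are allowed to contain $O(\log n)$ errors.
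\end{abstract}

\section{Introduction} \label{S:intro}

Runs are among the oldest tools for testing whether a sequence is random
\citep{Wald1940,Mood1940,Mosteller1941}, and their null distributions are known
in great detail \citep{Balakrishnan2002,Kong2006}.

The longest run test has an evident weakness. Mutations or reading errors cut a
long run into pieces, none of which need be remarkable. For this reason
\citet{Kong2017} proposed the $m$-th longest run. He found its exact null
distribution, with the runs sorted either within each letter type (the
\emph{first definition}) or all together (the \emph{second definition}). He
observed numerically that the distribution narrows as $m$ grows, and suggested
that this might help to recognize an alternative. Does it help, which $m$
should be used, and would a combination of all the ordered lengths do better?
These are questions about power. The goal of this paper is to answer them
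asymptotically for runs broken by independent errors.

For example, let the letter $1$ have probability $p$, except in one segment of
length $L$ where its probability is $\theta \in (p,1)$. Put
$\gamma = \log\theta/\log p$. A scan of the sequence finds the segment once $L$
is a large multiple of $\log n$. We show that under the first definition the
ordered run lengths begin to see it only when $L$ is of order
\[
 n^{\gamma} \quad (\theta^2>p), \qquad
 \sqrt{n/\log n} \quad (\theta^2=p), \qquad
 \sqrt n \quad (\theta^2<p).
\]
In the first case the longest run already attains this order. The benefit of a
larger $m$ lies in the dependence on the level $\alpha$. As $n\to\infty$ the
longest run needs $L$ of order $\alpha^{-\gamma}n^\gamma$ for power $1/2$, while
a rank $m$ of order $\log(1/\alpha)$ needs only
$\{\log(1/\alpha)\}^{1-\gamma}n^\gamma$. In the second case no single rank
attains the threshold. In the third case it takes a rank of order $n$.

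Earlier work on the power of conditional runs tests deals with particular
statistics, mainly under Markov dependence
\citep{David1947,Bateman1948,Lou1996}. That the longest run detects a noisy
segment of length $n^{\gamma+\delta}$ follows from the law of
\citet{Erdos1970}; see \citet{Ni2020} for this argument in Bernoulli nets.
\citet{AriasWang2017} analyzed the number of runs and the longest run in a
different model, a sparse mixture tested for symmetry. When the positions of
the observations are kept, the detection of one or many segments is well
understood \citep{Arias2018,Kou2022}. Closest to our results is the theory of
sparse mixtures of \emph{independent} observations
\citep{Ingster1997,Donoho2004}, with its general detection boundary
\citep{Cai2014} and its Gaussian and infinitely divisible limits
\citep{Ditzhaus2018}. Our exponents and the forms of our limits are those that
this theory suggests. It does not apply as it stands, because the run lengths
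of a sequence are dependent, the tests are conditional on the composition, and
runs containing errors overlap. We know of no earlier bound on the power of all
tests based on ordered run lengths against broken runs, nor of a result on the
best $m$ for this purpose.

Our bounds are obtained in two steps. First, a null and an alternative sequence
are coupled so that their run counts differ little. Second, the difference is
absorbed by small rearrangements of letters in the part that the two sequences
share. These rearrangements behave like independent coin tosses. The extraction
of coin tosses from a lattice random variable is a known device in local limit
theory \citep{Davis1995,Rollin2015}. Here it has to be done for all run lengths
at once, including those that occur only a few times.

There are four main results. Theorem~\ref{Th:main} gives the detection
threshold for any number of planted runs of arbitrary lengths, subject to
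Eq.~\eqref{E:D} below, under both definitions. The other three concern one
planted run and the runs of the planted letter. Theorem~\ref{Th:env} gives the
asymptotically most powerful test with its limiting power, and
Theorem~\ref{Th:rank} the best rank when $\theta^2>p$. Theorem~\ref{Th:err}
treats runs that may contain errors. The tests in the positive statements may
depend on the alternative. The negative statements apply to such tests too.

A run is a maximal block of equal letters. As in \citet{Kong2017}, there are
$k\ge2$ letter types, $\bn=(n_1,\dots,n_k)$ is the composition, and
$l_0\ge l_1\ge\cdots$ are the sorted run lengths followed by zeros, so that rank
$m=0$ is the longest run. All tests are conditional. Thus a \emph{test} is a
function $\phi$ of the sequence, with values in $[0,1]$, whose average over the
arrangements of each composition is at most a fixed $\alpha\in(0,1)$. A test
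\emph{based on} a statistic is a function of that statistic and of $\bn$. A test
that rejects for large values of a statistic is randomized to have conditional
size $\alpha$. Ranks may depend on $n$ but are not random.

Throughout, $k$, the positive probabilities $\bp=(p_1,\dots,p_k)$, $p=p_1$ and
$\theta\in(p,1)$ are fixed, and $n\to\infty$. Let $X$ consist of $n$ independent
letters with law $\bp$, and call its law $P$. Given $D\subset\{1,\dots,n\}$,
obtain $Y$ from $X$ by overwriting each position of $D$ with the letter $1$,
independently with probability $(\theta-p)/(1-p)$. The law of $Y$ is the
alternative $Q$. Equivalently, $D$ is filled with ones, and each of them is
replaced by a fresh random letter with probability $(1-\theta)/(1-p)$. With
$w=\lceil\log^2 n\rceil$ and $L=|D|$ we always assume that
\begin{equation}\label{E:D}
 D\subset(w,n-w] \text{ is a union of intervals of at least two points each},
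 \qquad L=o(n/w).
\end{equation}
A sequence of tests is \emph{consistent} if $\E_Q\phi\to1$, and
\emph{powerless} if $\limsup\E_Q\phi\le\alpha$. We write $\bar P$ for the law of
independent, identically distributed letters with the same mean composition as
$Q$, and $\bar p=p+(\theta-p)L/n$ for its probability of the letter $1$. A
\emph{window} is a set of consecutive positions. The positive constants $c,C$
depend only on the fixed parameters, and $\asymp$ denotes equality up to such
constants.

Section~\ref{S:method} develops the method. Section~\ref{S:threshold} applies
it to the thresholds, Section~\ref{S:power} to the limiting power and the choice
of $m$, and Section~\ref{S:errors} to runs with errors.

\section{A general method for comparing run-length distributions}
\label{S:method}

We begin with the effect of a shift on a sum of coin tosses.

\begin{lemma}\label{L:coins}
Let $\cF$ be a $\sigma$-field and $\cG\in\cF$. Suppose that on $\cG$ a random
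vector has the form $Z=Z_0+\sum_\tau B_\tau v_\tau$, where $Z_0$ is
$\cF$-measurable and the $v_\tau$ are fixed vectors. Suppose that, given $\cF$,
the $B_\tau$ are independent and binomial with parameters $M_\tau$ and
$\pi_\tau\in[c,1-c]$, and that each $M_\tau$ is itself binomially distributed.
Then for integers $t_\tau$, finitely many of them nonzero,
\[
 \dtv\Big(Z+\sum_\tau t_\tau v_\tau,\;Z\Big)
 \le \Pr(\cG^c)+C\Big(\sum_\tau\frac{t_\tau^2}{1+\E M_\tau}\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $b$ and $b_+$ be the binomial mass functions with parameters $(M,\pi)$ and
$(M+1,\pi)$. The ratios
\[
 \frac{b(x-1)}{b_+(x)}=\frac{x}{(M+1)\pi},\qquad
 \frac{b(x)}{b_+(x)}=\frac{M+1-x}{(M+1)(1-\pi)}
\]
have mean $1$ and variance at most $C/(M+1)$ under $b_+$. The squared Hellinger
distance is at most the $\chi^2$ distance. By the triangle inequality, the
Hellinger distance between $b$ and its shift by $t$ is therefore at most
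$C|t|/\sqrt{M+1}$. Squared Hellinger distances are subadditive over independent
coordinates, and the Hellinger distance dominates $\dtv$. Now average over
$\cF$, using Jensen's inequality and the bound
$\E(M+1)^{-1}\le\min(1,1/\E M)$ for binomial $M$.
\end{proof}

Let $R_{ia}$ be the number of runs of letter $i$ with length at least $a\ge1$.
The array $\bR=(R_{ia})$ is equivalent to the ordered run lengths of all the
letter types, and its row sums are the $n_i$. We observe it in one of three
ways, each with its own norm on finitely supported integer arrays $s$.
\begin{enumerate}
\item[(a)] The whole array is observed (the first definition), and
$\|s\|^2=\sum_{i,a}s_{ia}^2/(1+np_i^a)$.
\item[(b)] Its row and column sums are observed (the second definition), and
every $p_i$ in the norm is replaced by $\max_j p_j$.
\item[(c)] Its first row is observed, and the norm keeps only the terms with
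$i=1$.
\end{enumerate}
In each case $\dtv$ refers to the observed part. Call $s$ \emph{admissible} if
$\sum s_{ia}=0$ and, when $k=2$, also $s_{11}=s_{21}$. Two sequences with the
same length, the same first letter and the same last letter have arrays whose
difference is admissible. We write $e_{ia}$ for the unit arrays.

\begin{lemma}\label{L:shift}
Suppose that a sequence of length $n$ has at least $n/(7w)$ disjoint windows of
length $w$ filled with independent letters of law $\bp$, and that its other
letters are fixed. Then $\dtv(\bR+s,\bR)\le C\|s\|$ for every admissible $s$ in
cases (a) and (b), and for every $s$ in case (c).
\end{lemma}
\begin{proof}
We may assume that $n$ is large and $0<\|s\|^2<1/2$. Then every nonzero term of
the norm has a denominator larger than $2$, and the Cauchy--Schwarz inequality
gives
\begin{equation}\label{E:l1}
 1\le\Big(\sum|s_{ia}|\Big)^2\le Cn\|s\|^2 ,
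\end{equation}
where the sum is over the entries that appear in the norm.

Consider case (a). Put $j=j(i)=1$ for $i\ge2$, and $j(1)=2$. We use the
following pairs of words, in which $i^a$ is the letter $i$ repeated $a$ times
and $h$ is a letter other than $i$ and $j$:
\[
\begin{array}{lll}
 j\,i^{a}\,j\,i \leftrightarrow j\,i^{a-1}\,j\,j\,i, &
   v_{ia}=e_{ia}-e_{j2} & (a\ge2),\\
 i\,j\,i\,h \leftrightarrow i\,j\,j\,h, &
   v_{i1}=e_{i1}-e_{j2} & (k\ge3),\\
 2\,1\,2\,1\,2 \leftrightarrow 2\,1\,1\,1\,2, &
   v_{0}=e_{11}+e_{21}-e_{12}-e_{13} & (k=2).
\end{array}
\]
The two words of a pair have the same length, the same first run and the same
last run. So replacing the second by the first, in any context, adds the
displayed vector to $\bR$.

These vectors generate the admissible arrays. If $k=2$, first subtract
$s_{11}v_0$ from $s$, which clears the first column. Then subtract each
remaining entry times the corresponding $v_{ia}$. What is left is supported on
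$(1,2)$ and $(2,2)$ and has sum zero, so it is a multiple of $v_{12}$. Hence
$s=\sum t_\tau v_\tau$, where $t_{ia}=s_{ia}$ for $a\ge4$ and the boundedly many
other coefficients are at most $C\sum|s_{ia}|$ in absolute value.

Regard the pairs in one line of the display with one value of $i$ as a family.
Give the families distinct tags, which are words of a common fixed length, and
put the tag in front of each word of the family. No tagged word is then a prefix
of another. Continue each of the given windows by an auxiliary infinite sequence
of independent letters and read it from left to right. Make a cut as soon as the
letters read since the previous cut either form a tagged word or are not a
prefix of any. The pieces are independent and identically distributed, their
lengths have an exponential tail, and a piece equals a given tagged word with
the product of its letter probabilities. Keep the first $\lfloor cw\rfloor$
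pieces from each window. For small $c$ the event $\cG$ that all of them lie
inside their windows has probability at least $1-ne^{-c'w}\ge1-1/n$.

Let $\cF$ record everything except which member of its pair each kept tagged
piece is. Then $\cG\in\cF$. Given $\cF$ these choices are independent, with
probabilities bounded away from $0$ and $1$. The number $M_\tau$ of pieces
belonging to pair $\tau$ is binomial, with $\E M_{ia}\ge cnp_i^a$ and
$\E M_0\ge cn$. Lemma~\ref{L:coins} and Eq.~\eqref{E:l1} prove case (a).

In case (b), move all entries of $s$ with $a\ge3$ to the row of a most probable
letter, and then adjust the column $a=2$ to restore the row sums. The new array
is admissible and has the same row and column sums as $s$. In case (c), keep the
first row and replace the other rows by zeros, except for the entries
$s_{21}=s_{11}$ and $s_{22}=-s_{11}-\sum_a s_{1a}$. In both cases
Eq.~\eqref{E:l1} shows that the norm (a) of the new array is at most $C\|s\|$,
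and case (a) applies.
\end{proof}

The two steps of the method can now be stated together.

\begin{proposition}\label{P:couple}
Let two random sequences of length $n$ share at least $n/(7w)$ disjoint segments
of length $3w$, at nonrandom positions that may differ between the sequences.
Suppose that the shared letters are independent with law $\bp$, and independent
of all the other letters. In cases (a) and (b), suppose also that the sequences
have the same first letter and the same last letter. If the difference $s$ of
their arrays satisfies $\|s\|\to0$ in probability, then the total variation
distance between the observed parts of the arrays tends to zero.
\end{proposition}
\begin{proof}
Condition on all letters outside the middle thirds of the shared segments. With
probability tending to one, no outer third consists of a single letter type. The
runs that meet the middle thirds are then common to both sequences, so $s$ is
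determined by the conditioning. Lemma~\ref{L:shift} bounds the conditional
distance by $\min(1,C\|s\|)$.
\end{proof}

Let $V_{ia}$ be the number of windows of length $a$ filled with letter $i$, so
that $R_{ia}=V_{ia}-V_{i,a+1}$. In the next lemma $V_a$ and $R_a$ stand either
for $V_{1a}$ and $R_{1a}$, or for $\sum_iV_{ia}$ and $\sum_iR_{ia}$.

\begin{lemma}\label{L:mom}
Let the letters be independent, with all letter probabilities at most a fixed
$\theta_*<1$. Then $(1-\theta_*)\E V_a\le\E R_a\le\E V_a$, and for real $x_a$,
\[
 \Var\Big(\sum_a x_aV_a\Big)\le C\sum_a x_a^2\,\E V_a,
 \qquad \Var R_a\le C\,\E R_a .
\]
If two such sequences are coupled independently at each position, and $\Delta$
counts the windows of length $a$ that are filled with letter $i$ in the first
sequence but not in the second, then $\Var\Delta\le C\,\E\Delta$.
\end{lemma}
\begin{proof}
Clearly $\E V_{a+1}\le\theta_*\E V_a$, which gives the first claim. Let $a\le b$
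and fix a window of length $b$. It contains $b-a+1$ windows of length $a$, and
for each $d\ge1$ at most two more overlap it and stick out by $d$ positions. For
overlapping windows the covariance of the two indicators is at most $\theta_*^d$
times the mean of the longer one in absolute value. Hence
\[
 |\Cov(V_a,V_b)|\le C(b-a+1)\E V_b
 \le C(b-a+1)\theta_*^{(b-a)/2}\sqrt{\E V_a\,\E V_b}.
\]
Summing over $a$ and $b$ gives the two variance bounds. The same covariance
bound, with $a=b$, holds for the indicators that make up $\Delta$.
\end{proof}

The last lemma turns estimates for independent letters into conditional tests.

\begin{lemma}\label{L:cal}
Let $P'=\bar P$, or let $P'=P$ and $L=O(\sqrt n)$. If events $\mathcal A$
satisfy $P'(\mathcal A)\to0$ and $Q(\mathcal A)\to1$, then the test that rejects
when $\mathcal A$ occurs and $P(\mathcal A\mid\bn)\le\alpha$ is consistent.
\end{lemma}
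\begin{proof}
The compositions with $P(\mathcal A\mid\bn)>\alpha$ have $P'$-probability at
most $P'(\mathcal A)/\alpha\to0$. Under $Q$, the vector
$(\bn-\E_{P'}\bn)/\sqrt n$ is tight. Each composition has $Q$-probability
$O(n^{-(k-1)/2})$, because the letters outside $D$ contribute an independent
multinomial vector. By Stirling's formula, each composition within $B\sqrt n$ of
$\E_{P'}\bn$ has $P'$-probability at least $c_Bn^{-(k-1)/2}$. So the exceptional
compositions have $Q$-probability tending to zero as well.
\end{proof}

\section{The detection threshold: both definitions of the $m$-th longest run}
\label{S:threshold}

The two definitions can be treated together. For the first, let $q=p$, let $l_m$
refer to the runs of letter $1$, and put $R_a=R_{1a}$ and $V_a=V_{1a}$. ``The
ordered run lengths'' then means those of all $k$ letter types. For the second,
let $q=\max_ip_i$, let $l_m$ and the ordered run lengths refer to the pooled
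runs, and put $R_a=\sum_iR_{ia}$ and $V_a=\sum_iV_{ia}$. In both cases
$l_m\ge a$ if and only if $R_a>m$. Put $a_n=\lfloor\log_{1/q}n\rfloor$ and
\begin{equation}\label{E:z}
 \lambda_a=\sum_{W}\big(\theta^{|W\cap D|}p^{a-|W\cap D|}-p^a\big),
 \qquad z_a=\frac{\lambda_a}{\sqrt{1+nq^a}},
\end{equation}
where $W$ ranges over the windows of length $a$. Thus $\lambda_a$ is the expected
number of such windows that are filled with ones in $Y$ but not in $X$. By
shortening or extending a window, and from Eqs.~\eqref{E:D} and \eqref{E:z}, we
see that
\begin{equation}\label{E:lam}
 \lambda_1=(\theta-p)L,\qquad
 \tfrac12p\lambda_a\le\lambda_{a+1}\le2\lambda_a \quad(a<n),\qquad
 \lambda_a\ge cLap^a \quad(a\le w).
\end{equation}

\begin{theorem}\label{Th:main}
Under Eq.~\eqref{E:D}, the following hold for either definition.
\begin{enumerate}
\item[(i)] If $\sum_az_a^2\to0$, every test based on the ordered run lengths is
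powerless. If $\sum_az_a^2\to\infty$, some such test is consistent.
\item[(ii)] If $\max_az_a\to0$, every test based on a single $l_m$ is powerless.
If $\max_az_a\to\infty$, some test based on a single $l_m$ is consistent.
\item[(iii)] Let $0\le m\le n$ and
$a=\max\{1,\lfloor\log_{1/q}(n/(m+1))\rfloor\}$. If
$\lambda_a+Laq^a=o(\sqrt{m+1})$, every test based on $l_m$ is powerless.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The first half of (i).} From $z_1\to0$ we have $L=o(\sqrt n)$. Cut the
positions into consecutive segments of length $3w$. At least $n/(7w)$ of them
miss $D$, so Proposition~\ref{P:couple} applies to $X$ and $Y$. Let
$\Delta_{ia}=|V_{ia}(Y)-V_{ia}(X)|$. Then $\E\Delta_{1a}=\lambda_a$, and
$\E\Delta_{ia}\le Lap_i^a$ for $i\ge2$. Since
$|s_{ia}|\le\Delta_{ia}+\Delta_{i,a+1}$, Lemma~\ref{L:mom} gives
\[
 \E\|s\|^2\le C\sum_a\frac{\lambda_a^2+\lambda_a}{1+nq^a}
 +C\,\frac{L^2+Lw}{n}.
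\]
Only the terms linear in $\lambda_a$ need comment. For fixed $J$, those with
$a\le a_n+J$ have sum at most $\{(C+J)\sum z_a^2\}^{1/2}\to0$. For $a>a_n$ we have
$\lambda_a\le\E_QV_{1a}\le\theta^{a-a_n}(\lambda_{a_n}+np^{a_n})
\le C\theta^{a-a_n}$, so the remaining terms have sum $O(\theta^J)$. Hence
$\E\|s\|^2\to0$, and $\E_Q\phi\le\E_P\phi+o(1)\le\alpha+o(1)$.

\emph{The second halves of (i) and (ii).} By passing to subsequences we may
assume that $L/\sqrt n$ either tends to infinity or is bounded. In the first
case, let $b\ge L/2$ be the number of adjacent pairs of positions in $D$. A
direct computation gives
\[
 \E_QV_1=\E_{\bar P}V_1,\qquad
 \E_QV_2-\E_{\bar P}V_2=c_0(b-L^2/n)+O(1),
\]
where $c_0>0$ is the sum, over the letter types counted in $V_2$, of the squared
differences between their probabilities inside and outside $D$. So the mean of
$R_1$ is smaller under $Q$ by at least $cL$, while its variance is $O(n)$ under
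both laws. Take $m$ midway between the means. By Chebyshev's inequality,
Lemma~\ref{L:cal} applies to the event $\{R_1\le m\}=\{l_m=0\}$.

Now let $L=O(\sqrt n)$, and put $\delta_a=\E_QV_a-\E_PV_a$. Since
$|\delta_a-\lambda_a|\le kLaq^a$, we have
$\sum(\delta_a-\lambda_a)^2/(1+nq^a)=O(1)$. The hypotheses therefore hold with
$|\delta_a|$ in place of $\lambda_a$. For (i), put
\[
 x_a=\frac{\delta_a}{1+nq^a+|\delta_a|},\qquad H=\sum_ax_a\delta_a .
\]
If $H$ were bounded along a subsequence, we would have
$|\delta_a|=O(1+nq^a)$ there, and $\sum\delta_a^2/(1+nq^a)$ would be bounded.
So $H\to\infty$. The means of $\sum x_aV_a$ under $P$ and $Q$ differ by $H$, and
both variances are at most $CH$ by Lemma~\ref{L:mom}. Chebyshev's inequality and
Lemma~\ref{L:cal} give a consistent test.

For (ii), let $B=\max_b|\E_QR_b-\E_PR_b|/\sqrt{1+nq^b}$. For $a\ge a_n$,
Lemma~\ref{L:mom} gives $|\delta_a|\le C(\E_QR_a+\E_PR_a)\le C(1+B)$. For
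$a<a_n$, the identity $V_a=V_{a_n}+\sum_{a\le b<a_n}R_b$ then gives
$|\delta_a|\le C(1+B)\sqrt{nq^a}$. Hence $B\to\infty$. For a maximizing $b$, the
two standard deviations of $R_b$ are of smaller order than the difference of its
means. With $m$ the integer part of the midpoint of the means,
Lemma~\ref{L:cal} applies to $\{l_m\ge b\}$ or to its complement.

\emph{Part (iii).} Let $D'$ be a uniformly random set of $L$ positions,
independent of $Y$. Obtain $X'$ from $Y$ by exchanging the letters in
$D\setminus D'$ with those in $D'\setminus D$, in increasing order. Given $D'$,
the sequence $X'$ follows the alternative with $D'$ in place of $D$. It is
therefore exchangeable, and $\E\phi(X')\le\alpha$ for every test. It has the same
composition as $Y$. So it suffices to show that $l_m(X')=l_m(Y)$ with probability
tending to one.

Note that $nq^a\asymp m+1$. Fix $J$ and consider $b\ge1$ with $|b-a|\le J$. By
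Eq.~\eqref{E:lam}, $\lambda_b+Lbq^b=o(\sqrt{m+1})$. Also
$cnq^b\le\E_QR_b\le knq^b+\lambda_b$. Markov's inequality at $b=a+J$, and
Chebyshev's at $b=a-J$ if this is positive, give
\begin{equation}\label{E:tight}
 Q(a-J\le l_m<a+J)\ge1-Cq^J-o(1).
\end{equation}

Only windows that meet $D\cup D'$ contribute to $V_b(X')-V_b(Y)$, and there are
at most $2Lb$ of them. The expected number filled with ones in $Y$ is at most
$\lambda_b+2Lbp^b$. Under the second definition, the other letters contribute at
most $CLbq^b$. A fixed window is filled with ones in $X'$ with probability at
most $\bar p^{\,b}$, and with probability at most $\bar p^{\,b-1}$ given that a
specified one of its positions is in $D'$. Here we use the comparison of sampling
with and without replacement \citep[Theorem~4]{Hoeffding1963}. As
$\bar p^{\,b}\le Cp^b$, these windows contribute at most $CLbp^b$. The same
bounds hold for $b+1$, so
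\begin{equation}\label{E:close}
 \E|R_b(X')-R_b(Y)|=o(\sqrt{m+1}).
\end{equation}

Next apply Lemma~\ref{L:shift} to $Y$, conditionally on the letters outside a
family of windows that miss $D$. Take $s=e_{1b}-e_{1b'}$ with
$b'\in\{2,3\}\setminus\{b\}$ if $b\ge2$, and $s=e_{11}+e_{21}-2e_{12}$ if $b=1$.
This shifts $R_b$ by a positive integer. The largest atom of an integer variable
is at most its total variation distance from such a shift. Hence
\begin{equation}\label{E:atom}
 \max_xQ(R_b=x)\le C(1+nq^b)^{-1/2}\le C_J(m+1)^{-1/2}.
\end{equation}

If the event in Eq.~\eqref{E:tight} occurs and $l_m(X')\ne l_m(Y)$, then for one
of our $b$ exactly one of $R_b(X')$ and $R_b(Y)$ exceeds $m$. Put
$t=\lfloor\varepsilon\sqrt{m+1}\rfloor$. Either the two counts differ by more
than $\varepsilon\sqrt{m+1}$, or $R_b(Y)$ is one of the $2t$ integers in
$(m-t,m+t]$. By Eqs.~\eqref{E:close} and \eqref{E:atom} this has probability at
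most $o(1)+2C_J\varepsilon$. Let $n\to\infty$, then $\varepsilon\to0$, then
$J\to\infty$.

\emph{The first half of (ii).} If $\max z_a\to0$, then $L=o(\sqrt n)$, and the
hypothesis of (iii) holds for every sequence of ranks $m\le n$. For larger $m$ we
have $l_m=l_n=0$.
\end{proof}

\begin{corollary}\label{C:one}
Let $D$ be one interval, put $\gamma=\log\theta/\log q$, and let
\[
 L_n=\begin{cases}
  n^\gamma & \text{if $\theta^2>q$,}\\
  \sqrt{n/\log n} & \text{if $\theta^2=q$,}\\
  \sqrt n & \text{if $\theta^2<q$.}
 \end{cases}
\]
Every test based on the ordered run lengths is powerless if $L/L_n\to0$, and some
such test is consistent if $L/L_n\to\infty$. The same holds for tests based on a
single $l_m$, with $n^{\min(\gamma,1/2)}$ in place of $L_n$. Under the first
definition, tests based on a given $l_m$, $m\le n$, are powerless if
\begin{equation}\label{E:rank}
 L=o\big(n^\gamma(m+1)^{1/2-\gamma}\big).
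\end{equation}
\end{corollary}
\begin{proof}
We have $\lambda_a\le(L+a)\theta^a$, and $\lambda_a\ge cL\theta^a$ for
$a\le L/2$. The numbers $\theta^{2a}/(1+nq^a)$ have sum of order $L_n^{-2}$ and
maximum of order $n^{-2\min(\gamma,1/2)}$, and the range $a\le a_n$ already gives
these orders. Also $\sum a^2\theta^{2a}/(1+nq^a)\to0$. For the last claim use
$ap^a\le C\theta^a\asymp\{(m+1)/n\}^\gamma$ in Theorem~\ref{Th:main}(iii).
\end{proof}

Eq.~\eqref{E:rank} shows which ranks can work when $L\asymp L_n$. If
$\theta^2>p$, ranks $m\to\infty$ are powerless. If $\theta^2<p$, ranks $m=o(n)$
are powerless. The corollary also separates the two definitions. If $\theta^2>p$
and another letter is more probable than the planted one, then sorting all runs
together raises the exponent of the threshold.

Under the first definition with $\theta^2\ne p$, the threshold can be attained
without knowing $\bp$, $\theta$ or $D$. Reject if $l_0$ is large or $R_1$ is
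small, each at level $\alpha/2$. The second part is consistent when
$L/\sqrt n\to\infty$, as shown above. When $L/n^\gamma\to\infty$, choose
$a=O(\log n)$ with $np^a\to0$ and $L\theta^a\to\infty$. Lemmas~\ref{L:mom}
and \ref{L:cal} then apply to $\{l_0\ge a\}$.

When many short runs are planted, an intermediate rank gains a power of $n$ over
the longest run.

\begin{corollary}\label{C:many}
Take the first definition, $\theta^2>p$ and $0<y<1$. Let $D$ consist of $K$
intervals of length $\ell=\lfloor y\log_{1/p}n\rfloor$, at distance at least $w$
from each other, and put $K_n=n^{\gamma y+(1-y)/2}$. Every test based on the
ordered run lengths is powerless if $K/K_n\to0$, and some test based on a single
$l_m$ is consistent if $K/K_n\to\infty$. If $K\asymp K_n$, ranks with
$m/n^{1-y}\to0$ or $\infty$ are powerless. Every fixed rank is powerless as long
as $K=o(K_nn^{(1-y)/2}/\log n)$.
\end{corollary}
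\begin{proof}
For $a\le w$, Eq.~\eqref{E:z} gives
$\lambda_a\asymp K(|a-\ell|+1)\theta^{\min(a,\ell)}p^{(a-\ell)_+}$. Hence
$z_\ell\asymp K/K_n$ and $z_a\le Ce^{-c|a-\ell|}z_\ell$. The terms with $a>w$ are
negligible, since $\lambda_a\le n\theta^a$. For $a=a_n+O(1)$ we have
$\lambda_a\asymp Kn^{-\gamma y-(1-y)}\log n$. Apply Theorem~\ref{Th:main} and
Eq.~\eqref{E:lam}.
\end{proof}

\section{One broken run: the most powerful test and the choice of $m$}
\label{S:power}

From now on $D$ is one interval, $q=p$, and only the runs of letter $1$ are used.
Write $0$ for every other letter. Given the resulting binary sequence, the other
letters have the same law under $P$ and $Q$. So $n_2,\dots,n_k$ serve only to
randomize a test, and we may disregard them.

The zeros divide the ones into $N=n-n_1+1$ \emph{gaps}, of lengths
$G_1,\dots,G_N\ge0$. In sorted order these lengths are $l_0,\dots,l_{N-1}$. Put
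\[
 f(a)=(1-p)p^a,\quad \rho(a)=\frac{(1-\theta)\theta^a}{f(a)},\quad
 N_0=\lfloor n(1-p)\rfloor,\quad K_0=L(1-\theta),\quad \eta=\frac{K_0}{N_0},
\]
and define
\begin{equation}\label{E:S}
 S=\sum_{m=0}^{N-1}\log\{1-\eta+\eta\rho(l_m)\}.
\end{equation}
We first show that $e^S$ is asymptotically the likelihood ratio of the ordered
run lengths.

\begin{lemma}\label{L:lr}
Let $L\asymp L_n$ and $\cG=\{|N-N_0|\le n^{3/5}\}$. Then
$\E_Q\phi=\E_P(\phi e^S;\cG)+o(1)$, uniformly over functions $\phi$ of the sorted
gaps with values in $[0,1]$.
\end{lemma}
\begin{proof}
Let $Q_K$ be the law under which ones have probability $\theta$ up to the $K$-th
zero, and probability $p$ afterwards. Call $K$ \emph{typical} if
$|K-K_0|\le K_0^{2/3}$. We claim that
\begin{equation}\label{E:QK}
 \E_Q\phi=\E_{Q_K}\phi+o(1)\quad\text{uniformly in $\phi$ and in typical $K$.}
\end{equation}
Move the segment $D$ of $Y$ to the front. This affects a bounded number of runs,
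whose lengths are tight. By Proposition~\ref{P:couple} in case (c), it changes
$\E\phi$ by $o(1)$. Now let $Y^{(t)}$ be $X$ with the random overwriting applied
to its first $t$ positions, using the same overwriting variables for all $t$. The
moved sequence has the law of $Y^{(L)}$. If $\tau$ is the position of the $K$-th
zero of $Y^{(n)}$, or $\tau=n$ if there is none, then $Y^{(\tau)}$ has law $Q_K$.

Put $\ell=\lceil L^{3/4}\rceil$. With probability tending to one,
$|\tau-L|\le\ell$. We may thus replace $\tau$ by $\min(\tau,2L)$, and on this
event
\[
 |V_a(Y^{(\tau)})-V_a(Y^{(L)})|\le
 \Delta_a:=V_a(Y^{(L+\ell)})-V_a(Y^{(L-\ell)}).
\]
We have $\E\Delta_a\le(2\ell+a)\theta^a$. Moreover $\ell=o(L_n)$,
$L_n\le n^\gamma$, and $\sum\theta^a/(1+np^a)=O(n^{-\gamma})$. By
Lemma~\ref{L:mom} and the estimates in the proof of Corollary~\ref{C:one},
$\sum\E\Delta_a^2/(1+np^a)\to0$. A second use of Proposition~\ref{P:couple}
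proves Eq.~\eqref{E:QK}.

On $\{N>K\}$ we have $dQ_K/dP=\prod_{j\le K}\rho(G_j)$. Under $P$ the gaps are
exchangeable given $N$. So on this event the likelihood ratio of the sorted gaps
is
\[
 \Lambda_K=\binom NK^{-1}\sum_{|I|=K}\prod_{j\in I}\rho(G_j).
\]
We define $\Lambda_N$ by the same formula. It is at most the likelihood ratio of
independent letters with probability $\theta$ of a one. Hence
$\E_P(\Lambda_K;N=\nu)\le1$ for all $K\le\nu$. Expanding the product $e^S$ gives
\[
 e^S=\sum_{K=0}^Nb_N(K)\Lambda_K,\qquad
 b_N(K)=\binom NK\eta^K(1-\eta)^{N-K}.
\]

Here $n^c\le K_0\le C\sqrt n$, so $N\eta-K_0=o(K_0^{2/3})$ on $\cG$. By the
binomial tail bound, the atypical $K$ contribute at most $Cn\exp(-cK_0^{1/3})$ to
$\E_P(e^S;\cG)$. For typical $K$ and $|N-N_0|\le n^{3/5}$,
\[
 \frac{b_{N+1}(K)}{b_N(K)}=1+\frac{K-(N+1)\eta}{N+1-K}=1+O(n^{-2/3}),
\]
so $b_N(K)/b_{N_0}(K)\to1$ uniformly. Therefore
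\[
 \E_P(\phi e^S;\cG)=\sum_{K\text{ typical}}b_{N_0}(K)\,\E_{Q_K}(\phi;\cG)+o(1).
\]
The lemma follows from Eq.~\eqref{E:QK} and $Q(\cG)\to1$.
\end{proof}

Under $P$ and given $N$, the gaps are independent with law $f$, conditioned on
their sum being $n_1$. Let $G$ have law $f$ and variance $\sigma^2$, and put
$\zeta=\sum_{j\le N}(G_j-\E G)/(\sigma\sqrt N)$. Under $P$, $\zeta$ is a function
of $n_1$ and is asymptotically standard normal. The next lemma removes the
conditioning, by the classical inversion argument used, for example, by
\citet{Holst1981}.

\begin{lemma}\label{L:cond}
Let $G_1,\dots,G_N$ be independent with law $f$, let $N\to\infty$, and let
$\psi=\psi_N$ satisfy $N\E\min(\psi(G)^2,1)=O(1)$. Suppose that
$(\sum\psi(G_j),\zeta)$ converges in law to $(T+b\xi,\xi)$, where $\xi$ is
standard normal and independent of $T$. Then, conditionally on attainable values
of $\zeta$ that converge to $z$, the sum $\sum\psi(G_j)$ converges in law to
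$T+bz$.
\end{lemma}
\begin{proof}
Let $\chi(t,u)=\E\exp\{it\psi(G)+iu(G-\E G)\}$. Write $|\chi|^2$ as the mean of a
cosine, using two independent copies of $G$. The inequality
$1-\cos(x+y)\ge\frac12(1-\cos y)-(1-\cos x)$ gives
$1-|\chi(t,u)|^2\ge cu^2-C_t/N$ for $|u|\le\pi$. By Fourier inversion,
\[
 \sigma\sqrt N\,\E\big(e^{it\sum\psi(G_j)};\zeta=z_N\big)
 =\frac1{2\pi}\int_{|v|\le\pi\sigma\sqrt N}
   e^{-ivz_N}\chi\Big(t,\frac v{\sigma\sqrt N}\Big)^N dv .
\]
The integrand is dominated by $C_t'e^{-cv^2}$, so the right side tends to
$\E(e^{itT})e^{itbz}e^{-z^2/2}/\sqrt{2\pi}$. Divide by the same expression at
$t=0$.
\end{proof}

When $\theta^2>p$ the limit is the following \emph{Poisson problem}, with
parameters $u,h>0$. Put $u_j=up^j$ for $j\in\mathbb Z$. We observe independent
Poisson variables $Z_j$ with means
\begin{equation}\label{E:poisson}
 \mu_j=(1-p)u_j \ \text{ (null)},\qquad
 \mu_j+\nu_j,\quad \nu_j=(1-\theta)hu_j^\gamma \ \text{ (alternative)}.
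\end{equation}
Then $Z_{\ge j}=\sum_{i\ge j}Z_i$ has mean $u_j$ or $u_j+hu_j^\gamma$. The
\emph{rank $m$ test} rejects for large values of $\max\{j:Z_{\ge j}>m\}$, and is
randomized to have size $\alpha$.

\begin{theorem}\label{Th:env}
Let $D$ be one interval and let $L/L_n$ converge to a positive finite limit.
Among the tests based on the ordered run lengths of letter $1$, the test that
rejects for large $S$ has the largest power, up to $o(1)$.
\begin{enumerate}
\item[(i)] If $\theta^2\le p$, its power tends to $\Phi(d-\Phi^{-1}(1-\alpha))$,
where $\Phi$ is the standard normal distribution function and
\[
 d=\lim\frac{L(\theta-p)^2}{(1-p)\sqrt{np(p-\theta^2)}}\quad(\theta^2<p),
 \qquad
 d=\lim\frac{L(1-\theta)^2}{1-p}\sqrt{\frac{\log_{1/p}n}{n}}\quad(\theta^2=p).
\]
\item[(ii)] If $\theta^2>p$, let $h=\lim K_0/N_0^\gamma$, and take a subsequence
along which $N_0p^{a_n}\to u$. The power tends to that of the most powerful level
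$\alpha$ test in the Poisson problem. For each fixed $m$, the power of the test
that rejects for large $l_m$ tends to that of the rank $m$ test.
\end{enumerate}
\end{theorem}
\begin{proof}
The optimality follows from Lemma~\ref{L:lr} and the Neyman--Pearson lemma,
applied for each value of $N$. To find the power, put $g=\eta(\rho-1)$ and
$\psi=\log(1+g)$, so that $\E g(G)=0$. We check the hypotheses of
Lemma~\ref{L:cond} for independent gaps and $N\sim N_0$. In each case the bound
on $N\E\min(\psi^2,1)$ is contained in the estimates given.

Let $\theta^2<p$, and put $x=(\theta-p)^2/\{p(1-\theta)^2\}$. Summing geometric
series gives
\[
 1-x=\frac{(1-p)(p-\theta^2)}{p(1-\theta)^2},\qquad
 \Var\rho(G)=\frac x{1-x},\qquad \frac{\Cov(\rho(G),G)^2}{\sigma^2}=x .
\]
Since $\rho(G)$ is square integrable and $N\eta^2$ converges,
$S=\sum g(G_j)-\frac12N\E g^2+o(1)$ in probability. The central limit theorem
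gives the required limit, with $b^2=\lim N\eta^2x$ and with $T$ normal of mean
$-(d^2+b^2)/2$ and variance $\lim N\eta^2x^2/(1-x)=d^2$.

Let $\theta^2=p$, and truncate at $a^*=\log_{1/p}(n\sqrt{\log n})$. The quantities
$N\Pr(G>a^*)$, $\max_{a\le a^*}|g(a)|$ and $N|\E(g;G\le a^*)|$ are all
$O((\log n)^{-1/4})$. Since $f\rho^2$ is the constant $(1-\theta)^2/(1-p)$, we
have $N\E(g^2;G\le a^*)\to d^2$. The covariance of the truncated sum with $\zeta$
is $O(\eta\sqrt N)=o(1)$. Lindeberg's theorem gives the same form of limit, with
$b=0$.

Let $\theta^2>p$, and fix $J$. As $\E g=0$, we can write $S$ as the sum, over the
three ranges $I$ given by $a<a_n-J$, $|a-a_n|\le J$ and $a>a_n+J$, of
\[
 S_I=\sum_{j:\,G_j\in I}\psi(G_j)-N\E(g;G\in I).
\]
For large $n$ we have $|\psi-g|\le g^2$ and $|\psi|\le2|g|$. In the first range,
the absolute mean and the variance of $S_I$ are therefore at most
$CN\E(g^2;G\in I)=O((p/\theta^2)^J)+o(1)$. The third range contains no gap with
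probability $1-O(p^J)$, and then $|S_I|=O(\theta^J)$. In the second range,
$Nf(a_n+j)\to\mu_j$ and $g(a_n+j)\to\nu_j/\mu_j$. Since $a_n=o(\sqrt N)$,
\[
 \E\exp\Big\{i\sum_{|j|\le J}t_j1_{\{G=a_n+j\}}+\frac{iv(G-\E G)}{\sigma\sqrt N}\Big\}
 =1+\frac1N\Big\{\sum_{|j|\le J}\mu_j(e^{it_j}-1)-\frac{v^2}2+o(1)\Big\}.
\]
So the numbers of gaps of length $a_n+j$ converge to the $Z_j$, independently of
$\zeta$. Letting $J\to\infty$ we obtain the limit with $b=0$ and
\[
 T=\sum_j\{Z_j\log(1+\nu_j/\mu_j)-\nu_j\}.
\]
As $\sum\min(\nu_j,\nu_j^2/\mu_j)<\infty$, Kakutani's theorem shows that the two
laws in Eq.~\eqref{E:poisson} are equivalent, with log likelihood ratio $T$. The
law of $T$ is infinitely divisible with an infinite L\'evy measure, so it is
continuous \citep[Theorem~27.4]{Sato1999}.

In all three cases Lemma~\ref{L:cond} shows that the conditional null law of
$S-b\zeta$ converges to the continuous law of $T$, uniformly for bounded $\zeta$.
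Hence under $P$ the pair $(S-b\zeta,\zeta)$ converges to $(T,\xi)$. Also
$\E e^{T+b\xi}=1$. By Lemma~\ref{L:lr} and Fatou's lemma, the law of $S-b\zeta$
under $Q$ converges to the law of $T$ reweighted by $e^{T+b\xi}$ (this is Le Cam's
third lemma). In the normal cases the reweighting shifts $T$ by $d^2$. In the
Poisson case it gives the alternative in Eq.~\eqref{E:poisson}. The stated powers
follow.

Finally, in case (ii) add to $\psi$ any finite linear combination of the
indicators of $\{G\ge a_n+j\}$. The same argument gives the joint limits of $S$
and the counts $R_{a_n+j}$. Hence $l_m-a_n$ converges in law to
$\max\{j:Z_{\ge j}>m\}$, both conditionally under the null and under $Q$. The
null limit gives positive mass to every integer, so the randomized critical
functions converge pointwise. This proves the last claim.
\end{proof}

For $\theta^2<p$ the same argument applies to the classical test that rejects for
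a small number of runs $R_1$. After linear regression on $G$, the indicator of
$\{G\ge1\}$ has variance $p^2(1-p)$ and covariance $-(\theta-p)^2/(1-\theta)$ with
$\rho(G)$. Its limiting power is thus given by (i) with $d$ replaced by
$d\sqrt{1-\theta^2/p}$.

We now compare the ranks when $\theta^2>p$. In the Poisson problem, let
$h_m(\alpha)$ be the infimum of the $h$ at which the rank $m$ test has power at
least $1/2$. Let $h_*(\alpha)$ be the same quantity for the most powerful test.
By Theorem~\ref{Th:env}, a value $h$ corresponds to a planted length
$L\sim h\{n(1-p)\}^\gamma/(1-\theta)$.

\begin{theorem}\label{Th:rank}
Let $\theta^2>p$, $\alpha\le1/8$, $A=\log(1/\alpha)$ and $M=m+1$. With constants
that depend only on $p$ and $\theta$,
\[
 h_*(\alpha)\asymp A^{1-\gamma},\qquad
 h_m(\alpha)\asymp M^{1-\gamma}\alpha^{-\gamma/M}\quad(M\le A),
\]
and $cA^{1/2}M^{1/2-\gamma}\le h_m(\alpha)\le CM^{1-\gamma}$ for $M\ge A$.
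Consequently $h_m(\alpha)/h_*(\alpha)$ stays bounded as $\alpha\to0$ if and only
if $m$ is of order $\log(1/\alpha)$.
\end{theorem}
\begin{proof}
A Poisson variable $Z$ with mean $v\le M$ satisfies
\begin{equation}\label{E:tail}
 \{v/(eM)\}^M\le\Pr(Z\ge M)\le(ev/M)^M .
\end{equation}
Take the largest $u_j$ not exceeding $M\alpha^{1/M}/e$. By Eq.~\eqref{E:tail} the
rank $m$ test rejects whenever $Z_{\ge j}\ge M$. By Chebyshev's inequality this
has probability at least $1/2$ once $hu_j^\gamma\ge4M$. Hence
$h_m\le CM^{1-\gamma}\alpha^{-\gamma/M}$ for all $m$. The choice
$M=\lceil A\rceil$ gives $h_*\le CA^{1-\gamma}$.

If a level $\alpha$ test has power at least $1/2$, then the Kullback--Leibler
divergence of the alternative from the null, for the data that the test uses, is
at least $A/2-\log2\ge A/6$. Put $v=h^{1/(1-\gamma)}$ and $x_j=u_j/v$. For the
whole Poisson problem the divergence is at most
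\[
 \sum_j\nu_j\log(1+\nu_j/\mu_j)
 \le v\sum_jx_j^\gamma\log(1+x_j^{\gamma-1})\le Cv,
\]
because the $x_j$ form a geometric progression and $0<\gamma<1/2$. Thus
$h_m\ge h_*\ge cA^{1-\gamma}$. This also gives the lower bound for $h_m$ when
$A/\log(4e/p)\le M\le A$.

If $M<A/\log(4e/p)$, take the smallest $u_j$ exceeding $eM\alpha^{1/M}$. Then
$u_j\le M/4$, and by Eq.~\eqref{E:tail} the test rejects only if $Z_{\ge j}\ge M$.
By Markov's inequality, power $1/2$ requires $hu_j^\gamma\ge M/4$. This is the
stated lower bound.

If $M\ge A$, let $j$ be the critical value of the test. The null probability of
$Z_{\ge j}\ge M$ is at least $\alpha$, so $u_j\ge M/e^2$ by Eq.~\eqref{E:tail}.
The test uses only $Z_j$ and $Z_{\ge j+1}$, whose divergence is at most
$Ch^2u_j^{2\gamma-1}\le Ch^2M^{2\gamma-1}$. Comparison with $A/6$ gives the last
bound. The final assertion follows on dividing the bounds by $A^{1-\gamma}$.
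\end{proof}

\section{The $m$-th longest run with errors allowed} \label{S:errors}

A second remedy for broken runs is to let a run contain $r-1$ other letters
\citep{Gordon1986}. The numbers of ones in such runs are
\[
 A_j=G_j+\dots+G_{j+r-1},\qquad 1\le j\le N-r+1,
\]
which are the $r$-scans of the gaps \citep{Dembo1992}. Let $U_a$ be the number of
$j$ with $A_j\ge a$. The value of rank $m$ among the $A_j$ is at least $a$ if and
only if $U_a>m$. We let $r\ge1$ depend on $n$, with
$r/\log n\to\kappa\in[0,\infty)$.

For $0<t<1$, let $A^{(t)}$ be the number of ones before the $r$-th zero when ones
have probability $t$. With $0\log0=0$, put
\[
 J_t(y)=y\log\frac{y}{t}+\kappa\log\frac{\kappa}{1-t}-(y+\kappa)\log(y+\kappa),
 \qquad y\ge0 .
\]
This function is convex and nonnegative, and it vanishes only at
$y_t=\kappa t/(1-t)$. Stirling's formula for the negative binomial law gives,
uniformly for bounded $y=a/\log n$,
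\begin{equation}\label{E:ld}
\begin{gathered}
 \Pr(A^{(t)}=a)=n^{-J_t(y)+o(1)},\qquad
 \Pr(A^{(t)}\ge a)=n^{-J_t(\max(y,y_t))+o(1)},\\
 \Pr(A^{(t)}<a)\le n^{-J_t(\min(y,y_t))+o(1)} .
\end{gathered}
\end{equation}
Define
\[
 \beta(\kappa)=\min_{y\ge0}F(y),\qquad F(y)=J_\theta(y)+\tfrac12(1-J_p(y))_+ ,
\]
and let $I=\theta\log(\theta/p)+(1-\theta)\log\{(1-\theta)/(1-p)\}$.

\begin{theorem}\label{Th:err}
Let $D$ be one interval, let $r/\log n\to\kappa\in[0,\infty)$, and fix
$\delta>0$. If $L\le n^{\beta(\kappa)-\delta}$, every test based on the ordered
values of the $A_j$ is powerless. If $L\ge n^{\beta(\kappa)+\delta}$, there is a
rank $m$ such that the test rejecting for a large value of rank $m$ is
consistent. Moreover $\beta(0)=\min(\gamma,1/2)$, and $\beta(\kappa)>0$ if and
only if $\kappa<(1-\theta)/I$.
\end{theorem}
\begin{proof}
For $\kappa=0$ we have $J_t(y)=y\log(1/t)$, which gives $\beta(0)$. In general
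$\beta\le F(y_\theta)\le1/2$, and $\beta=0$ if and only if
$J_p(y_\theta)=\kappa I/(1-\theta)$ is at least $1$.

\emph{Consistency.} The function $J_p-J_\theta$ is affine and strictly
increasing, and $F=\max\{J_\theta,(1+2J_\theta-J_p)/2\}$. So $F$ decreases on
$[0,y_\theta]$, and we can choose $y>y_\theta$ with $F(y)<\beta+\delta/2$. Then
$J_p(y)>J_\theta(y)$. Let $a=\lceil y\log n\rceil$. Let $U'$ count the windows of
length $a+r$ that begin with a zero and contain at least $a$ ones. Apart from
effects at the two ends this is $U_a$, so $|U'-U_a|\le C\log n$.

When ones have probability $t$, a window is counted with probability
$g(t)=(1-t)\Pr(A^{(t)}\ge a)$. Also $g(\bar p)\le(\bar p/p)^{a+r}g(p)$. Put
$\mu=\E_{\bar P}U'$. Counting only the windows inside $D$ and those disjoint from
$D$, and using Eq.~\eqref{E:ld}, we find for large $n$
\[
 \E_QU'-\mu\ge(L-a-r)g(\theta)-CLg(p)\log n\ge n^{\delta/3}\sqrt{1+\mu}.
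\]
Under both laws $\Var U'\le C\E(U')\log n$, since disjoint windows are
independent. Take $m=\lfloor\mu+w\sqrt{1+\mu}\rfloor$. By Chebyshev's inequality,
Lemma~\ref{L:cal} applies to $\{U_a>m\}$.

\emph{The coupling.} Let $L\le n^{\beta-\delta}$. Reversing the sequence if
necessary, assume that $D$ lies in the first $n'=\lfloor2n/3\rfloor$ positions.
Form $X'$ from $Y$ as in the proof of Theorem~\ref{Th:main}(iii), with $D'$
uniform among the $L$-subsets of these positions. The first $n'$ letters of $X'$
are exchangeable, and its other letters are independent of them and distributed as
under $P$. Under both this law and $P$, the number of ones in the first $n'$
positions is a binomial $(n'-L,p)$ variable plus an independent variable between
$0$ and $L$. So the law of $X'$ is within $CL/\sqrt n\to0$ of $P$ in total
variation. It remains to compare the vectors $U=(U_a)_{a\ge1}$ of $X'$ and $Y$.

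Condition on $D'$ and on both sequences up to the $r$-th zero after position $n'$.
This determines $s=U(Y)-U(X')$. Call the \emph{span} of $A_j$ the window made of
its $r$ gaps and the zeros that bound them. For a large constant $B$, the
following event $\mathcal E$ has probability tending to one. The conditioned part
ends before position $n'+w$, all spans in it have length at most $B\log n$, and
the first $w$ positions miss $D\cup D'$ and contain at least $r$ zeros.

On $\mathcal E$ the two conditioned parts have the same number of gaps, the same
number of ones, and the same first and last $r-1$ gaps. Every other gap enters
exactly $r$ of the $A_j$. Hence $\sum_as_a=0$. Also $s_a=0$ for $a>B\log n$.

Only those $A_j$ whose span meets $D\cup D'$ contribute to $s$, and there are
equally many of them in the two sequences. So $|s_a|$ is at most the number of
them, in both sequences, with $A_j\ge a$. It is also at most the number with
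$A_j<a$. Given $D'$, they start at one of $O(L\log n)$ positions. In either
sequence, the number of ones from a given position to the $r$-th following zero
lies stochastically between $A^{(p)}$ and $A^{(\theta)}$. Hence
\begin{equation}\label{E:sa}
 \E(|s_a|;\mathcal E)\le CL\log n\cdot
 \min\{\Pr(A^{(\theta)}\ge a),\ \Pr(A^{(p)}<a)\}.
\end{equation}

\emph{Absorbing the difference.} Continue the sequences by common independent
letters. The gaps after the conditioned part are then independent with law $f$.
Form $\lfloor cn/r\rfloor$ consecutive groups $(g_1,\dots,g_{2r})$ of them. For
small $c$, all groups end inside the original sequence with probability tending to
one. Moving the zero between $g_r$ and $g_{r+1}$ by one position changes exactly
two of the $A_j$, namely $A'=g_1+\dots+g_r$ and $A''=g_{r+1}+\dots+g_{2r}$.

Let $b$ be a mode of $A^{(p)}$. By Markov's inequality, $\Pr(A^{(p)}=b)\ge c/r$.
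For each $a\ge1$, moving this zero matches the groups of the two kinds
\[
 (A',A'')=(a,b),\ g_r\ge1
 \qquad\longleftrightarrow\qquad
 (A',A'')=(a-1,b+1),\ g_{r+1}\ge1 .
\]
Matched groups have the same length and probability, and no group is matched
twice. Passing from right to left adds $e_a-e_{b+1}$ to $U$, where the $e_a$ are
unit vectors. The number $M_a$ of groups of these two kinds is binomial. With
$y=a/\log n\le B$,
\[
 \E M_a=2\lfloor cn/r\rfloor\,p\Pr(A^{(p)}=a-1)\Pr(A^{(p)}=b)=n^{1-J_p(y)+o(1)}.
\]
On $\mathcal E$ we have $s=\sum_as_a(e_a-e_{b+1})$. Apply Lemma~\ref{L:coins},
with $\cF$ recording everything except the side of each matched group. This gives
\[
 \dtv(U(Y),U(X'))\le o(1)+C\sum_{a\le B\log n}
 \frac{\E(|s_a|;\mathcal E)}{\sqrt{1+\E M_a}} .
\]
By Eqs.~\eqref{E:ld} and \eqref{E:sa}, a term with $y\le y_p$ is at most
\[
 Ln^{-J_p(y)-(1-J_p(y))_+/2+o(1)}\le Ln^{-1/2+o(1)} .
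\]
Since $J_p$ increases beyond $y_p$, a term with $y>y_p$ is at most
$Ln^{-F(\max(y,y_\theta))+o(1)}$. The whole sum is therefore at most
$Ln^{-\beta+o(1)}$, which tends to zero.
\end{proof}

For comparison, consider the largest number of ones in a window of length $L$. By
the Chernoff bound and Lemma~\ref{L:cal}, it gives a consistent test once
$L\ge(1+\delta)\log n/I$; this is the scale of \citet{Erdos1970}. A broken run of
length $\log n/I$ contains about $(1-\theta)\log n/I$ other letters.
Theorem~\ref{Th:err} shows that the threshold for sorted runs remains a power of
$n$ until they are allowed asymptotically that many errors. An allowance of
$o(\log n)$ errors does not change the exponent at all.

\end{document}
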